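\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\FAR}{\mathrm{FAR}}

\title{\bf\large Bottom-up Testing on a Tree: False Assignment Rate Control under Dependence, with a Uniform Improvement under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent When hypotheses sit at the leaves of a taxonomic tree, a bottom-up analysis tests each taxon on the evidence that remains after its detected descendants are removed. Li, Hu and Satten defined the false assignment rate (FAR) for such analyses. They controlled it for independent null $p$-values, with an error budget divided among the levels in advance, and left the case of correlated leaves open. We give a procedure that controls the FAR in finite samples, on any tree, when the dependence has a known form. This includes one-sided and two-sided normal tests with any known nonsingular correlation matrix. Under independence, its list contains theirs for every data set, and budget that one level has not used can be spent at another. In an example, the number of associated genera found rises from three to an arbitrarily large number. When the leaves are only known to be positively dependent, we show that no procedure that always contains their list can control the FAR in general. For that case we give a second, explicit procedure with FAR control, which can also certify that a prescribed fraction of a taxon's leaves is associated.

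\section{Introduction}

Microbiome studies test thousands of operational taxonomic units for association with a trait, but their conclusions are usually stated for species, genera or families. The methods of Yekutieli (2008) and Bogomolov et al.\ (2021) control versions of the false discovery rate (FDR) by working down from the root of the taxonomy. Li, Hu and Satten (2019), referred to below as LHS, work upward. They test a node against a \emph{modified null hypothesis} that ignores whatever has been detected beneath it, and they call the resulting error rate the FAR. Their main result (Theorem 3, which extends their Theorems 1 and 2) is that a sequence of step-down tests, adapted from Gavrilov, Benjamini and Sarkar (2009), has $\FAR\le q$. The null leaf $p$-values must be uniform and independent, and level $l$ receives a fixed share $q_l$ of $q$. LHS name correlated leaves and the choice of the $q_l$ as open problems.

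We know of no later FAR guarantee that removes either restriction. The bottom-up aggregation method of Li, Sung and Xie (2023) has asymptotic FDR guarantees. Finite-sample results under dependence are available for lists in which no node lies below another, through Focused BH (Katsevich, Sabatti and Bogomolov, 2023), knockoff e-values (Gablenz and Sabatti, 2023) and the generalized step-up test of Organ, Kenney and Gu (2026). In those three methods each node carries a fixed hypothesis. The modified null is instead selected by the data. Correlated leaves can bias this selection, and one extra detection can turn a correct detection above it into a false one.

Our first procedure builds on the conditional calibration of Fithian and Lei (2022). Luo, Fithian and Lei (2022) used that technique, with random budgets and a fallback test, to enlarge the knockoff filter; Ramdas (2026) also enlarges FDR procedures using their unspent budget. We calibrate every pair consisting of a node and a possible modified null, and we find a budget under which all LHS detections provably survive when the leaves are independent. Our second procedure uses closed testing (Marcus, Peritz and Gabriel, 1976) within each node to bound all of that node's possible false detections by a single null $p$-value.

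Section 2 describes the procedures and states the theorems. Section 3 compares them with the LHS procedure in two analytic examples, and Section 4 discusses limitations. Proofs are in the Appendix.

\section{Methods}

\subsection{Preliminaries}

The tree has $n$ nodes, of which $m$ are leaves. Each node has a level in $\{1,\ldots,L\}$, a child has a lower level than its parent, and level $l$ has $n_l$ nodes. The tree need not be complete. Let $\mL_v$ be the set of leaves at or below node $v$, let $\mN$ be the set of null leaves, and let $p_i\in(0,1]$ be the $p$-value of leaf $i$. We fix $q_1,\ldots,q_L>0$ with sum $q$, and a cap $\tau\in(0,1/2)$ on all thresholds. The LHS defaults are $q_l=qn_l/n$ and $\tau=0.3$.

For a set $\mD$ of nodes, the \emph{residual set} of $v$ is
\[
A_v=A_v(\mD)=\mL_v\setminus\bigcup\{\mL_u: u\in\mD \text{ lies strictly below } v\}.
\]
The modified null hypothesis at $v$ is $A_v\subseteq\mN$. Thus signal that has been accounted for anywhere below $v$ cannot justify detecting $v$.

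A procedure decides on children before their parents and returns a set $\mD$ of \emph{tested detections}, each with a nonempty residual set. A node whose residual set has become empty may be listed as an \emph{automatic detection}. It is charged to the tested detection that emptied it. Let $\omega_v$ be one plus the number of automatic detections charged to $v$, so that the list has length $R=\sum_{v\in\mD}\omega_v$. As in equation (3) of LHS,
\[
\FAR=\bE\left[\frac{\sum_{v\in\mD}\omega_v\,\bI(A_v\subseteq\mN)}{R\vee1}\right].
\]
All three theorems below also cover the unweighted version, in which automatic detections are not counted and every weight equals one.

\subsection{The LHS Procedure}

At level $l$, the nodes with $A_v\ne\emptyset$ are tested in increasing order of their $p$-values, with ties broken by index. Give each of them the weight $\omega_v$ it would have if all were detected in that order. The total weight $\Omega$ does not depend on the order. Let $c_k$ be the smallest total weight that $k$ of these nodes can have in any order, with $c_0=0$; these are the cumulative least favorable weights of LHS. Let $D$ be the number of detections resulting from lower levels. The thresholds $\alpha_1\le\alpha_2\le\cdots$ are given by
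\begin{equation}\label{eq:lhs}
\frac{\alpha_k}{1-\alpha_k}=\min\left\{q_l\,\frac{D+c_k}{\Omega-c_{k-1}},\ \frac{\tau}{1-\tau}\right\}.
\end{equation}
The first $d$ nodes are detected, where $d$ is the largest integer such that $p_{(k)}\le\alpha_k$ for all $k\le d$. Let $\mU_l$ be the set of the remaining tested nodes. We call $\alpha_{d+1}$ the \emph{cutoff} of the level. Each $v\in\mU_l$ passes the rescaled value $(p_v-\alpha_{d+1})/(1-\alpha_{d+1})$ to its parent, whose $p$-value is the Stouffer combination of the values it receives.

LHS proved that $\FAR\le q$ under their conditions (C2) and (C3), which at the leaves say:
\begin{itemize}
\item[(I)] The null leaf $p$-values are uniform, mutually independent, and independent of the non-null leaf $p$-values.
\end{itemize}

\subsection{Controlling FAR: Dependence of Known Form}

We replace (I) by a weaker condition.
\begin{itemize}
\item[(K)] For each nonempty set $A$ of leaves there is a statistic $S_A$ such that the conditional distribution of the data given $S_A$ is known whenever $A\subseteq\mN$.
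\end{itemize}
Under (I), take $S_A=p_{A^c}$. If the leaf statistics are $Z\sim N(\mu,\Sigma)$, with $\Sigma$ known and nonsingular and $\mu_i=0$ at null leaves, take $S_A=Z_{A^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}Z_A$. This statistic is independent of $Z_A$, which is $N(0,\Sigma_{AA})$ when $A\subseteq\mN$. The correlations may have either sign, and the tests may be two-sided.

We first run the LHS procedure as a \emph{base} procedure. In this subsection and the next, $\mD$, $A_v$, $\omega_v$, $R$ and $\mU_l$ refer to that run and are regarded as functions of the data. For any nonnegative function $F$ of the data, put
\[
\langle F\rangle_{v,A}=\bE_A\big[F\,\bI(A_v=A)\mid S_A\big],
\]
where $\bE_A$ uses the known distribution in (K). In words, we redraw the data as if the leaves in $A$ were null, rerun the base procedure, and count only those runs in which $v$ has residual set $A$.

A node is a \emph{candidate} if it is in $\mD$, or if it is in some $\mU_l$, has $p_v\le\tau$, and has no ancestor in $\mD$. Define the cost of $v$ by $x_v=\omega_v/R$ for $v\in\mD$, by $x_v=1/(R\vee1)$ for the other candidates, and by $x_v=0$ otherwise. A tested node has score $s_v=p_v+\bI(v\notin\mD)$. Let
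\[
G_{v,A}(s)=\langle x_v\,\bI(s_v\le s)\rangle_{v,A}.
\]
Then $G_{v,A}(1)$ is the expected cost of a base detection at $v$ with residual set $A$.

The initial budget of a level is shared among the nodes that it did \emph{not} detect:
\[
a_v=q_l\,\frac{\omega_v}{\sum_{u\in\mU_l}\omega_u}\quad\text{for } v\in\mU_l,\qquad a_v=0\quad\text{otherwise}.
\]
For a tested node, the fraction of this budget that the base procedure uses is
\[
\theta_v=\min\big\{1,\ G_{v,A_v}(1)/\langle a_v\rangle_{v,A_v}\big\},
\]
with $0/0=0$; put $\theta_v=0$ for untested nodes. We pool what is left and share it out again:
\begin{equation}\label{eq:budget}
\Lambda=q-\sum_v a_v\theta_v\ \ge0,\qquad b_v=a_v\theta_v+\pi_v\Lambda .
\end{equation}
The shares $\pi_v\ge0$ follow any prespecified rule with $\sum_v\pi_v\le1$. One choice is $\pi_v=1/(Ln_l)$. The rule may also use the data, for instance to favor the levels with the most detections. A candidate \emph{passes} if
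\begin{equation}\label{eq:pass}
G_{v,A_v}(s_v)\le\langle b_v\rangle_{v,A_v}.
\end{equation}

The \emph{calibrated procedure} forms its list as follows.
\begin{enumerate}
\item Keep the members of $\mD$ that pass.
\item Add each passing candidate outside $\mD$ that has no other such candidate below it. Call the resulting set $\mD^+$.
\item Keep, with the same charges, those automatic detections of the base procedure whose residual sets are still empty. Make no new ones. Let $R^+$ be the length of the list.
\item Draw an independent uniform variable $\xi$. Report the list if $\xi\le R^+/(R\vee1)$, and report nothing otherwise.
\end{enumerate}
Step 4 matters only when the list has become shorter. It plays the role of the pruning step of Fithian and Lei (2022), with a single uniform variable as in Xu and Ramdas (2023).

\begin{theorem}\label{thm:cal}
Under (K), the calibrated procedure has $\FAR\le q$ on every tree. This remains true if fewer nodes outside $\mD$ are made candidates, or if the base procedure computes the $p$-values of inner nodes by any other rule.
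\end{theorem}

The proof is in Appendix A.1. The last clause allows Stouffer's statistic to be standardized by its variance under $\Sigma$, which is the natural choice for correlated leaves.

\subsection{Uniform Improvement under Independence}

Under the assumptions of LHS, calibration never removes a detection. To describe what it adds, fix a tested node $v$. Let $\inf_v$ denote the infimum over all leaf $p$-value vectors that agree with the observed one outside $A_v$ and give $v$ the same residual set. Put $\underline R_v=\inf_v(R\vee1)$.

\begin{theorem}\label{thm:dom}
Let the base procedure be that of Section 2.2, and calibrate it for model (I), so that $S_A=p_{A^c}$ and $p_A$ is redrawn as independent uniform variables. The following hold for every data set, with $D$, $d$, $c_k$ and $\alpha_k$ taken at the level of $v$.
\begin{itemize}
\item[(a)] Every $v\in\mD$ passes. Hence the reported list contains the LHS list and does not depend on $\xi$.
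\item[(b)] Every $v\in\mU_l$ has $\theta_v\le(D+c_{d+1})/\underline R_v$.
\item[(c)] A candidate $v\in\mU_l$ passes whenever
\[
p_v\le\alpha_{d+1}+\underline R_v\,\inf\nolimits_v(\pi_v\Lambda).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix A.2. If there are no candidates outside $\mD$, Theorems \ref{thm:cal} and \ref{thm:dom}(a) give back Theorems 1--3 of LHS.

Part (b) shows where the gain comes from. The thresholds \eqref{eq:lhs} count only the detections made so far, whereas the denominator of the FAR counts all of them. For example, if all leaves are at level 1, none is detected, and $\underline R_i\ge r$ at every leaf, then $\Lambda\ge q_1(1-1/r)$. In the taxonomy analyzed by LHS, the default $q_1$ is about $0.9q$. Part (c) allows this surplus to be spent at any level, in addition to the LHS cutoff, and multiplies it by a count taken over the whole tree.

\subsection{Controlling FAR: Positive or Unknown Dependence}

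We next give a procedure that needs no conditional distributions, integration or randomization. For each node $v$ and each nonempty $B\subseteq\mL_v$, choose a $p$-value $f_{v,B}$ for the hypothesis $B\subseteq\mN$. Fix a density requirement $\gamma\in[0,1]$, where $\gamma=0$ imposes none. For nonempty $A\subseteq\mL_v$, define
\begin{equation}\label{eq:closed}
P_v(A)=\max\big\{f_{v,B}:\ B\supseteq A\ \text{ or }\ |B|>(1-\gamma)|\mL_v|\big\}.
\end{equation}
The first family of sets is that of closed testing. The second gives a partial conjunction test (Benjamini and Heller, 2008).

Order the children of every node, and visit the tree depth first, deciding on each node after its children. An automatic detection $u$ is then charged to a node on the path that descends from $u$ through last children. Let $h_v$ be one plus the number of ancestors whose path contains $v$, so that $\omega_v\le h_v$. In the unweighted version take $h_v=1$. Let $W_l$ be the sum of the $h_v$ at level $l$. Each path meets a level at most once, so $W_l\le n_l+\cdots+n_L$. For $v$ at level $l$, put
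\begin{equation}\label{eq:thr}
t_v(r)=\min\{q_l\,r/W_l,\ \tau\},\qquad r=1,\ldots,m.
\end{equation}
A \emph{sweep} at $r$ visits the nodes in this order and detects $v$ if $A_v\neq\emptyset$ and $P_v(A_v)\le t_v(r)$. Let $\mD(r)$ be its set of tested detections. The \emph{closed procedure} reports the sweep at
\[
\hat r=\max\{r:|\mD(r)|\ge r\}.
\]
If there is no such $r$, it sets $\hat r=0$ and reports nothing. Recall that a variable $U$ is \emph{superuniform} if $\Pr(U\le u)\le u$ for all $u\ge0$.

\begin{theorem}\label{thm:closed}
Count a tested detection $v$ as false if $A_v\subseteq\mN$, and also if fewer than $\gamma|\mL_v|$ of its leaves are associated. The closed procedure has $\FAR\le q$ in each of the following cases.
\begin{itemize}
\item[(a)] There is a vector $X\sim N(0,\Sigma)$, with $\Sigma_{ii}=1$ and $\Sigma_{ij}\ge0$, such that each $p_i$ is a nonincreasing function of $X_i$ and $p_i\ge1-\Phi(X_i)$ for $i\in\mN$. The local tests are the Stouffer tests
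\[
f_{v,B}=1-\Phi\Big(\sum_{i\in B}\lambda_i\,\Phi^{-1}(1-p_i)\Big),
\]
where the fixed weights $\lambda_i>0$ may depend on $(v,B)$ and satisfy $\lambda^{\mathsf T}\Sigma_{BB}\lambda\le1$.
\item[(b)] Each null $p_i$ is superuniform, and $\Pr(p\in C\mid p_i\le u)$ is nondecreasing in $u$ for every increasing set $C$. The local tests are the Simes tests $f_{v,B}=\min_k|B|\,p_{(k),B}/k$.
\item[(c)] The dependence is arbitrary, $f_{v,B}$ is superuniform whenever $B\subseteq\mN$, and $q_l$ in \eqref{eq:thr} is divided by $\sum_{j=1}^m1/j$.
\end{itemize}
Moreover, no set $\mD'$ of tested detections satisfying $P_v(A_v(\mD'))\le t_v(|\mD'|)$ for all $v\in\mD'$ is larger than the one reported.
\end{theorem}

The proof is in Appendix A.3. Case (b) holds under the positive regression dependence of Benjamini and Yekutieli (2001). Case (a) requires only an upper bound on the correlations. If those within $\mL_v$ are at most $\kappa\le1$, one may take $\lambda_i=\{|B|+|B|(|B|-1)\kappa\}^{-1/2}$. For this test and for the Simes test, \eqref{eq:closed} can be computed by sorting, since the worst set of each size is filled with the largest available $p$-values. In the unweighted version, $\gamma=1$ gives control of the conjunction error rate that LHS call FDRc.

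The last assertion of the theorem gives a comparison with Focused BH. Take the unweighted version with $\gamma=0$, $q_l=qn_l/n$ and $q\le\tau$, so that $t_v(r)=qr/n$. The outer nodes reported by Focused BH from the $p$-values $f_{v,\mL_v}$ have $A_v=\mL_v$, and they form one of the sets $\mD'$. In cases (a) and (b), the closed procedure therefore always makes at least as many detections.

\section{Examples}

Both examples use the LHS defaults for $q_l$ and $\tau$.

\subsection{Error Rate under Dependence}

One might hope to repair the LHS procedure by correcting the variance of Stouffer's statistic. The next result shows that it can fail even when the null leaves are independent, so that there is no variance to correct. Non-null leaves that are correlated with them can determine which null leaves remain in a residual set.

\begin{proposition}\label{prop:fail}
There is a constant $c>0$ with the following property. For every sufficiently small $q$, there is a three-level tree and a distribution satisfying the dependence assumptions of Theorem \ref{thm:closed}(a) and (b), with mutually independent uniform null $p$-values, such that any procedure whose list always contains the LHS list has $\FAR\ge c/\log^2(1/q)$.
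\end{proposition}

The proof is in Appendix A.4. In particular, $\FAR/q$ is unbounded for the LHS procedure. The containment in Theorem \ref{thm:dom}(a) is also impossible for any procedure that is valid under all positive dependence.

\subsection{Detections under Independence}

Let the root have $g$ children, which we call genera, and let each genus have $g$ leaves. In three \emph{strong} genera, every leaf has $p$-value $0.4$. In $\lfloor g^{1/3}\rfloor$ \emph{moderate} genera, every leaf has $p$-value $1-\Phi(z/\sqrt g)$, where $1-\Phi(z)=g^{-3/2}$. All other leaves are null and independent, so (I) holds.

\begin{proposition}\label{prop:gain}
Fix $q$, take $\pi_v=1/(3n_l)$, and let $g\to\infty$. With probability at least $1-q-o(1)$, the LHS list consists of the three strong genera, while the calibrated list contains all $3+\lfloor g^{1/3}\rfloor$ associated genera.
\end{proposition}

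The proof is in Appendix A.5. The threshold for a genus rises from order $g^{-2}$ to at least order $g^{-1}$. The latter is the order it would have if the entire budget had been assigned to the genera in advance.

\section{Discussion}

We have shown that the FAR can be controlled in finite samples without independent leaves. We have also shown that, with independent leaves, the LHS list can be enlarged at the same nominal level, and that the unused part of the budget can be allocated after seeing the data.

The methods have limitations. The calibrated procedure requires numerical integration, which is nested when the surplus is redistributed. The choice $b_v=a_v$, which corresponds to $\pi_v\Lambda=a_v(1-\theta_v)$, avoids the nesting. Our theorems concern exact integrals, and we have not studied the procedures by simulation. The calibrated procedure adds no node beneath a base detection, because doing so could invalidate that detection, and we have proved no power guarantee for it under dependence. The closed procedure is simple to compute, but it can be less powerful than the LHS procedure under independence. It lacks the shrinking denominator of \eqref{eq:lhs}, and the maximum in \eqref{eq:closed} is conservative when large groups of weak signals have been removed. The best choice of the shares $\pi_v$ remains open.

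\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1 Proof of Theorem 1}

Call the members of $\mD^+\setminus\mD$ \emph{additions}. No addition lies below a member of $\mD$ or below another addition. Hence $A_v(\mD^+)\supseteq A_v$ for every $v\in\mD^+$. In particular, $v$ can be false in the final list only if $A_v\subseteq\mN$.

Let $u$ be an automatic detection of the base procedure, charged to $v$. The nodes strictly between $v$ and $u$ are emptied together with $u$, so $v$ is the only member of $\mD$ below $u$ that covers the leaves in $A_v$. No addition lies below $u$, because the residual leaves of an addition are covered by no member of $\mD$. Thus $u$ is kept only if $v$ is kept. The final weights are therefore well defined, and the weight of each $v\in\mD^+$ is at most $(R\vee1)x_v$.

Given the data, the list is reported with probability at most $R^+/(R\vee1)$. Averaging over $\xi$ gives
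\begin{equation}\label{eq:a1}
\FAR\le\sum_v\ \sum_{\emptyset\ne A\subseteq\mN}\bE\Big[x_v\,\bI(A_v=A)\,\bI\big\{G_{v,A}(s_v)\le\langle b_v\rangle_{v,A}\big\}\Big].
\end{equation}
Fix $v$ and a nonempty $A\subseteq\mN$, and condition on $S_A$. By (K), $\bE_A$ is the true conditional expectation. The number $\beta=\langle b_v\rangle_{v,A}$ and the function $G_{v,A}$ are now fixed, and $G_{v,A}$ is the distribution function of the finite measure $\nu(J)=\langle x_v\bI(s_v\in J)\rangle_{v,A}$. The set $J=\{s:G_{v,A}(s)\le\beta\}$ is an increasing union of half-lines $(-\infty,s]$, each of measure at most $\beta$. Hence $\nu(J)\le\beta$.

The corresponding term of \eqref{eq:a1} equals $\bE[\nu(J)]$, so it is at most $\bE[b_v\bI(A_v=A)]$. For each $v$ the events $\{A_v=A\}$ are disjoint. By \eqref{eq:budget},
\[
\FAR\le\bE\sum_vb_v\le\bE\Big[\sum_va_v\theta_v+\Lambda\Big]=q .
\]
The argument did not use the formula for inner $p$-values, and it is unchanged if there are fewer candidates outside $\mD$. \qed

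\subsection*{A.2 Proof of Theorem 2}

We use the following property of a step-down test with $d$ detections: replacing undetected $p$-values by any values greater than $\alpha_{d+1}$, such as 1, does not change the detections. The lemma below sharpens the rescaling argument of LHS by holding fixed every leaf outside one residual set.

\begin{lemma}\label{lem:hist}
Fix a node $v$ at level $l$, a nonempty set $A$, and $p_{A^c}$. All values of $p_A$ for which $A_v=A$ give the same detections and cutoffs below level $l$, and the same $p$-values at the other tested nodes of level $l$. If $p_A$ has independent uniform coordinates and $\Pr(A_v=A)>0$, then $p_v$ is uniform conditional on $A_v=A$.
\end{lemma}

\begin{proof}
Call $u$ an $A$-node if it lies strictly below $v$ and $\mL_u\cap A\neq\emptyset$. Suppose that $A_v=A$. Then no $A$-node is detected, and the undetected children of $v$ or of an $A$-node are exactly its children that are $A$-nodes. Apart from $v$ and the $A$-nodes, no node at level $l$ or lower has a leaf in $A$. The $p$-value of such a node is thus determined by $p_{A^c}$ and by the earlier detections and cutoffs. By induction on the level and the property above, the detections below level $l$ are those obtained by giving every $A$-node the $p$-value 1. This proves the first assertion.

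Now fix these cutoffs, and use them to compute $p$-values recursively on the tree formed by $v$ and the $A$-nodes. If $A_v=A$, the $p$-value of each $A$-node exceeds the cutoff of its level. Conversely, if all these inequalities hold, the same induction reproduces the same detections, so $A_v=A$.

Impose the inequalities from the leaves upward. A uniform variable conditioned to exceed a fixed cutoff is uniform again after rescaling. Disjoint subtrees involve disjoint coordinates of $p_A$, so they remain independent. The Stouffer combination of independent uniform variables is uniform. Induction up to $v$ proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Fix a tested node $v$ at level $l$, let $A$ be its observed residual set, and omit the subscripts $v,A$. Put $\rho=\langle1\rangle$. If $\rho=0$, all brackets vanish and the claims are immediate, so assume $\rho>0$. By Lemma \ref{lem:hist}, on the redraws with $A_v=A$, the quantities $D$, $\Omega$, $c_j$, $\alpha_j$ and the other $p$-values at level $l$ are constant, and $p_v$ is uniform.

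Let $k-1$ be the number of tested detections at level $l$ when $p_v$ is replaced by 1. There are two cases.
\begin{itemize}
\item If $p_v\le\alpha_k$, then for each $j\le k$ at least $j$ of the $p$-values are at most $\alpha_j$. At least $k$ nodes are detected, including $v$, and so $R\ge D+c_k$.
\item If $p_v>\alpha_k$, then exactly $k-1$ nodes are detected and $v\in\mU_l$. Hence $\sum_{u\in\mU_l}\omega_u\le\Omega-c_{k-1}$.
\end{itemize}
An ancestor contributes to $\omega_v$ exactly when detecting all tested level-$l$ nodes beneath it would empty its residual set and $v$ comes last among those nodes. Thus $\omega_v$ is nondecreasing in $p_v$. Let $\omega^*$ be its value at $p_v=\alpha_k$. The two cases give
\[
G(1)\le\frac{\rho\,\omega^*\alpha_k}{\max(D+c_k,\underline R_v)},
\qquad
\langle a_v\rangle\ge\frac{\rho\,\omega^*q_l(1-\alpha_k)}{\Omega-c_{k-1}}\ge\frac{\rho\,\omega^*\alpha_k}{D+c_k},
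\]
where the last step uses \eqref{eq:lhs}. Therefore
\begin{equation}\label{eq:a2}
G(1)/\langle a_v\rangle\le\min\{1,\ (D+c_k)/\underline R_v\}.
\end{equation}
If $v\in\mU_l$ in the observed data, then $k=d+1$, which proves (b).

On $\{A_v=A\}$, the fraction $\theta_v$ depends only on $S_A$. By \eqref{eq:a2}, $\langle a_v\theta_v\rangle=G(1)$, and so
\begin{equation}\label{eq:a3}
\langle b_v\rangle\ge G(1)+\rho\,\inf\nolimits_v(\pi_v\Lambda).
\end{equation}
A node of $\mD$ has $s_v\le1$, so it satisfies \eqref{eq:pass}. All base detections, including the automatic ones, are therefore kept, and $R^+\ge R$. This proves (a).

Finally, an undetected node has cost at most $1/\underline R_v$ on every redraw with $A_v=A$. For $t\in[\alpha_k,1]$, it follows that
\[
G(1+t)\le G(1)+\rho\,(t-\alpha_k)/\underline R_v .
\]
Taking $t$ to be the observed $p_v$ and comparing with \eqref{eq:a3} proves (c).
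\end{proof}

\subsection*{A.3 Proof of Theorem 3}

The first lemma is known (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008, Lemma 3.2). Ratios are read as zero when their denominator is zero.

\begin{lemma}\label{lem:br}
Let $U$ be superuniform, let $K$ be a bounded nonnegative integer-valued variable, and let $c>0$. If $\Pr(K\le k\mid U\le u)$ is nondecreasing in $u$ for every $k$, then $\bE[\bI(U\le cK)/K]\le c$. If $K\le m$, then under any dependence this expectation is at most $c\sum_{j=1}^m1/j$.
\end{lemma}

The second lemma shows that a sweep never loses in total count by detecting a node early. Its proof follows the greedy argument used in tree partitioning (see Perl and Schach, 1981).

\begin{lemma}\label{lem:greedy}
Fix $r$. Let $P_v'$ be defined by \eqref{eq:closed} from local $p$-values $f'_{v,B}\ge f_{v,B}$. If $\mD'$ is a set of tested detections with $P'_v(A_v(\mD'))\le t_v(r)$ for all $v\in\mD'$, then $|\mD(r)|\ge|\mD'|$.
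\end{lemma}

\begin{proof}
Let $k_v$ count the members of $\mD(r)$ at or below $v$, and let $K_v$ count those strictly below $v$. Put $F_v=\emptyset$ if $v\in\mD(r)$, and $F_v=A_v$ otherwise. For an inner node, $A_v$ is the union of the sets $F_u$ over its children $u$. Use primes for the same quantities under $\mD'$. We prove by induction that
\[
k_v>k_v',\qquad\text{or}\qquad k_v=k'_v\ \text{ and }\ F_v\supseteq F'_v .
\]
The claim for the children implies that either $K_v>K_v'$, or $K_v=K'_v$ and $A_v\supseteq A'_v$. The latter also holds when $v$ is a leaf.

Suppose that $K_v>K_v'$. Then $k_v\ge k'_v$, and equality forces $v\in\mD'$ and hence $F'_v=\emptyset$.

Suppose instead that $K_v=K_v'$ and $A_v\supseteq A_v'$. If $v\in\mD'$, then $A_v\ne\emptyset$ and $P_v(A_v)\le P'_v(A'_v)\le t_v(r)$. The sweep detects $v$, so the counts agree and $F_v=F'_v=\emptyset$. If $v\notin\mD'$, then either the sweep detects $v$ and $k_v>k'_v$, or the counts agree and $F_v=A_v\supseteq A'_v=F'_v$.

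The claim at the root proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
The residual sets of tested detections are nonempty and disjoint, so $|\mD'|\le m$. Lemma \ref{lem:greedy} with $f'=f$ and $r=|\mD'|$ gives $\hat r\ge|\mD'|$, which proves the last assertion.

Put $N_v=\mN\cap\mL_v$, a nonrandom set. If $v$ is falsely detected in either sense, then $N_v$ is nonempty and is one of the sets $B$ in \eqref{eq:closed}. Hence $f_{v,N_v}\le t_v(\hat r)$. Since $\omega_v\le h_v$ and $R\ge\hat r$,
\[
\FAR\le\sum_{v:N_v\neq\emptyset}h_v\,\bE\left[\frac{\bI\{f_{v,N_v}\le t_v(\hat r)\}}{\hat r}\right].
\]
It suffices to bound each expectation by $c=q_l/W_l$, where $l$ is the level of $v$. In case (c), this is the second part of Lemma \ref{lem:br}. In cases (a) and (b), the local $p$-values are nondecreasing in $p$. By Lemma \ref{lem:greedy}, each $|\mD(r)|$, and hence $\hat r$, is nonincreasing in $p$. Write $B=N_v$.

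In case (a), let $T=\lambda^{\mathsf T}X_B/(\lambda^{\mathsf T}\Sigma_{BB}\lambda)^{1/2}$ and $U=1-\Phi(T)$, which is uniform. We have $\Phi^{-1}(1-p_i)\le X_i$ on $B$, and $t_v(\hat r)<1/2$. So $f_{v,B}\le t_v(\hat r)$ implies $U\le t_v(\hat r)\le c\hat r$. Write $X=Y+\mathrm{Cov}(X,T)\,T$, where $Y$ is independent of $T$. The vector $\mathrm{Cov}(X,T)$ has nonnegative entries, so for fixed $Y$ the count $\hat r$ is nonincreasing in $U$. Hence $\Pr(\hat r\le k\mid U\le u)$ is nondecreasing in $u$, and Lemma \ref{lem:br} applies.

In case (b), we treat the Simes test as Barber and Ramdas (2017) do. Let $J$ be the largest $j$ such that $p_{(j),B}\le c\hat rj/|B|$, or zero if there is none. If $f_{v,B}\le c\hat r$, then $J\ge1$, and at least $J$ leaves in $B$ have $p_i\le c\hat rJ/|B|$. Thus
\[
\frac{\bI(f_{v,B}\le c\hat r)}{\hat r}\le\sum_{i\in B}\frac{\bI(p_i\le c\hat rJ/|B|)}{\hat rJ}.
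\]
The integer $\hat rJ$ is nonincreasing in $p$, so Lemma \ref{lem:br} bounds the expectation of each summand by $c/|B|$.
\end{proof}

\subsection*{A.4 Proof of Proposition 1}

Let $k=\lceil100\log(1/q)\rceil$. Give the root $k$ children $u_1,\ldots,u_k$, each with $k+1$ leaves, so that $n=(k+1)^2$. Put $\epsilon=q/(2n^2)$ and $\delta=qn$. By \eqref{eq:lhs}, every LHS threshold lies in $[\epsilon,\delta]$. A rescaled value $p'$ therefore satisfies $p-\delta\le p'\le p$.

One leaf of $u_j$ is null, with $p$-value $y_j$, and the $y_j$ are independent and uniform. Call $u_j$ \emph{low} if $y_j\le1/3$. The other $k$ leaves of $u_j$ are non-null. They have $p$-value $\epsilon$ if $u_j$ is low, and $1/3$ otherwise. Every $p$-value under $u_j$ is a nondecreasing function of $y_j$. Both dependence assumptions therefore hold, with $X_i=\Phi^{-1}(1-y_j)$ for all leaves $i$ of $u_j$.

As $q\to0$, with probability tending to one, all $y_j$ lie in $(2\delta,1-\delta)$ and at least $k/4$ children are low. On this event, for small $q$, the LHS procedure runs as follows. Note that $\Phi^{-1}(2/3)>0.43$ and that $\Phi^{-1}(1-\epsilon)\le\sqrt{2\log(1/\epsilon)}<2\sqrt{\log(1/q)}$.
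\begin{itemize}
\item At level 1, exactly the leaves with $p$-value $\epsilon$ are detected.
\item A low child retains only its null leaf. Its $p$-value lies in $(\delta,1/3]$, so it is not detected.
\item Any other child has Stouffer score at least $\{0.43k-\sqrt{2\log(1/\delta)}\}/\sqrt{k+1}$, which is asymptotic to $4.3\sqrt{\log(1/q)}$. It is detected.
\item The root has score at least $0.43\sqrt{k/4}\ge2.15\sqrt{\log(1/q)}$. It is detected, and its residual set $A$ contains only null leaves.
\end{itemize}
Take any list that contains the LHS list, and take a leaf in $A$. The lowest listed node at or above that leaf has a nonempty residual set contained in $A$, so it is false. The list has at most $n$ entries. Hence $\FAR\ge(1-o(1))/(k+1)^2$. \qed

\subsection*{A.5 Proof of Proposition 2}

Here $n=g^2+g+1$, so $q_1\to q$, $q_2\le q/g$ and $q_3\le q/g^2$. As in Appendix A.4, every threshold is at least $q/(2n^2)$. A leaf with $p$-value $0.4>\tau$ is never detected, and rescaling only lowers its $p$-value. A strong genus therefore has score at least $\sqrt g/4$ and $p$-value at most $e^{-g/32}$. For large $g$ it is detected, whatever the data in the other genera.

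The first leaf threshold is at most $q/g^2$, so with probability at least $1-q$ no leaf is detected. Condition on this event. The null genera then have independent uniform $p$-values. Rescaling changes the score of a moderate genus by $O(g^{-3/2})$, so its $p$-value is $(1+o(1))g^{-3/2}$. The fourth genus threshold is $O(g^{-2})$. With conditional probability $1-O(1/g)$, only the strong genera are detected.

Given this as well, the score of the root is a centered normal variable with variance at most one, plus a term of order $g^{1/3}\sqrt{(\log g)/g}=o(1)$. The threshold for the root is $O(g^{-2})$, so with probability tending to one the root is not detected. The LHS list is then as claimed, and every moderate genus is a candidate.

Fix a moderate genus $v$, and consider any redraw of its leaves that preserves $A_v$. The three strong genera are still detected, so $\underline R_v\ge3$. By Lemma \ref{lem:hist}, no leaf is detected in the redrawn data. Changing any one further leaf $i$ leaves at least two strong genera intact, so $\underline R_i\ge2$ for these data. Theorem \ref{thm:dom}(b), with $D=d=0$ and $c_1=1$, gives $\theta_i\le1/2$ at every leaf. Hence $\inf_v\Lambda\ge q_1/2$.

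By Theorem \ref{thm:dom}(c), $v$ passes if $p_v\le3\cdot(3g)^{-1}\cdot q_1/2=q_1/(2g)$, which holds for large $g$. The leaves of $v$ have $p$-values above $\tau$ and are not candidates. So $v$ is added to the list. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barber, R. F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. \emph{J. R. Stat. Soc. B} 79, 1247--1268.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64, 1215--1222.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.

Bogomolov, M., Peterson, C. B., Benjamini, Y. and Sabatti, C. (2021). Hypotheses on a tree: new error rates and testing strategies. \emph{Biometrika} 108, 575--590.

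Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

Gablenz, P. and Sabatti, C. (2023). Catch me if you can: signal localization with knockoff e-values. arXiv:2306.09976.

Gavrilov, Y., Benjamini, Y. and Sarkar, S. K. (2009). An adaptive step-down procedure with proven FDR control under independence. \emph{Ann. Statist.} 37, 619--629.

Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118, 165--176.

Li, X., Sung, A. D. and Xie, J. (2023). DART: distance assisted recursive testing. \emph{J. Mach. Learn. Res.} 24, 1--41.

Li, Y., Hu, Y.-J. and Satten, G. A. (2019). A bottom-up approach to testing hypotheses that have a branching tree dependence structure, with false discovery rate control. arXiv:1903.06850. A revised version appeared in \emph{J. Amer. Statist. Assoc.} 117 (2022), 664--677. We follow the terminology and numbering of the arXiv version.

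Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 655--660.

Organ, S., Kenney, T. and Gu, H. (2026). Setwise hierarchical variable selection and the generalized linear step-up procedure for false discovery rate control. arXiv:2603.02160.

Perl, Y. and Schach, S. R. (1981). Max-min tree partitioning. \emph{J. ACM} 28, 5--15.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

Yekutieli, D. (2008). Hierarchical false discovery rate-controlling methodology. \emph{J. Amer. Statist. Assoc.} 103, 309--316.

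\endgroup
\end{document}
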